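\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{T_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Cent}{C_{\mathrm{ent}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\Vert\,#2)}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title[Mixing comparison with the Ising ferromagnet]{A Quasi-Polynomial Mixing Comparison between Pairwise Spin Systems and the Ising Ferromagnet}
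\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $J$ be couplings on an $n$-vertex graph of maximum degree $\Delta$ and maximum weighted degree $D$. Let $T$ be the relaxation time, in sweeps, of the Glauber dynamics for the zero-field Ising ferromagnet with the slightly larger couplings $(1+\delta)J$. We prove that every spin system with positive pair interactions of strength at most $J$ mixes in $Cn\log n$ steps, where
$\log C\le \mathrm{poly}(\delta^{-1}\log 4N)\,(1+D+\log T)$ and $N=\min\{n,\Delta T\}$.
The finite spin sets, the signs of the interactions and the local fields are arbitrary. There is no assumption on the temperature, and neither uniqueness nor spectral independence is needed. On graphs of bounded degree, the zero-field ferromagnet therefore determines the interaction strength at which the worst such system loses optimal, quasi-polynomial or subexponential mixing.
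\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta\ge1$. A \emph{spin system} on $G$ has a finite set of spins $\Sigma_v$ and a \emph{local field} $\lambda_v:\Sigma_v\to\mathbb R_{>0}$ at each vertex, and an \emph{interaction} $A_{uv}:\Sigma_u\times\Sigma_v\to\mathbb R_{>0}$ on each edge. Its \emph{Gibbs distribution} is
\[
\mu(x)\propto\prod_{v\in V}\lambda_v(x_v)\prod_{uv\in E}A_{uv}(x_u,x_v).
\]
Fix \emph{couplings} $J\in\mathbb R_{>0}^E$ and let $D=\max_v\sum_{u\sim v}J_{uv}$. The system is \emph{$J$-bounded} if
\[
\frac{A_{uv}(a,c)\,A_{uv}(a',c')}{A_{uv}(a,c')\,A_{uv}(a',c)}\le \e^{4J_{uv}}
\qquad\text{for all }uv\in E,\ a,a'\in\Sigma_u,\ c,c'\in\Sigma_v .
\]
The simplest example is the \emph{zero-field ferromagnet} $\mu(\sigma)\propto\exp(\sum_{uv}J_{uv}\sigma_u\sigma_v)$ on $\{-1,+1\}^V$. Other examples are Ising models with couplings $\pm J_{uv}$ and Potts models with edge activities $\e^{\pm2J_{uv}}$, in arbitrary fields.

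A step of the \emph{Glauber dynamics} chooses a uniform vertex and resamples its spin from $\mu$ given all other spins. The \emph{mixing time} $\tmix(\eps)$ is the number of steps needed to come within total variation distance $\eps$ of $\mu$ from every start. The \emph{relaxation time} $\trel(\mu)$ is the least $t\ge1$ such that
\[
\Var_\mu f\le t\sum_{v\in V}\mu[\Var_vf]\qquad\text{for all }f,
\]
where $\Var_v$ is the variance given the spins outside $v$. It is the inverse spectral gap, measured in sweeps of $n$ steps.

Mossel and Sly~\cite{MS} proved $O(n\log n)$ mixing for ferromagnetic Ising models of bounded degree in the tree uniqueness regime $(\Delta-1)\tanh J<1$. Chen, Feng, Yin and Zhang~\cite{CFYZ} obtained this bound for both signs and unbounded degree, for local fields of comparable sizes. Their tool is a boosting theorem, which compares the dynamics of one model under two different fields. It assumes $\eta$-spectral independence with all fields and loses a factor $\e^{O(\eta)}$. They asked for boosting under a weaker assumption, for a version beyond two spins, and for a bound that does not depend on the fields. For the Ising model the last question was answered in~\cite{AJKPV,CE}.

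There is also a static reason to expect that fields do little harm. Ding, Song and Sun~\cite{DSS} showed that, in a ferromagnet, the influence of a boundary is largest at zero field. Bauerschmidt and Dagallier~\cite{BD} deduced log-Sobolev inequalities for ferromagnets in arbitrary fields from the zero-field susceptibility. Their bound, like those from spectral independence~\cite{CLV,GuoPan}, is in general exponential in the norm of the correlation matrix. It becomes polynomial at critical points of mean-field type~\cite{BD,CCYZ}. At low temperature there are bounds through the cutwidth of $G$~\cite{BKMP}, which are useful only if $G$ has small cuts.

This leaves a basic question. On a given graph and at an arbitrary temperature, can fields, frustration or additional spins make the dynamics much slower than that of the zero-field ferromagnet? We show that they cannot, if the ferromagnet is taken slightly colder. Throughout, $O(\cdot)$ hides absolute constants only.

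\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$. Let $T$ be the relaxation time of the zero-field ferromagnet on $G$ with couplings $(1+\delta)J$, and let $N=\min\{n,\Delta T\}$. There is a $C$ with
\begin{equation}\label{eq:C}
\log C=O\big((\delta^{-1}\log 4N)^{30}\,(1+D+\log T)\big)
\end{equation}
such that every $J$-bounded spin system on $G$ has $\tmix(\eps)\le Cn\log(n/\eps)$ for all $\eps\in(0,1)$.
\end{theorem}

For instance, take graphs of bounded degree and constant couplings $\beta<\beta'$. Suppose that the ferromagnet at $\beta'$ has relaxation time
\[
O(1),\qquad \exp(\log^{O(1)}n),\qquad\text{or}\qquad\exp(n^{\alpha+o(1)}).
\]
Then every $\beta$-bounded system has mixing time of order $n\log n$, $\exp(\log^{O(1)}n)$ or $\exp(n^{\alpha+o(1)})$ at most, respectively. The ferromagnet at $\beta$ is itself $\beta$-bounded. So each of these regimes ends at the same coupling for the worst spin system as for the zero-field ferromagnet.

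The loss in Theorem~\ref{thm:main} is quasi-polynomial, and we have not tried to optimize the power. Because of its dependence on $\Delta$, the theorem does not improve the known bounds for the Ising model inside the tree uniqueness regime. Its purpose is to cover all temperatures and all pair interactions of a given strength.

\subsection{Results for functional inequalities and correlations}
Let $\Cent(\mu)$ be the least $C\ge1$ such that $\Ent_\mu f\le C\sum_v\mu[\Ent_vf]$ for all $f\ge0$. The modified log-Sobolev constant of the Glauber dynamics is at least $1/(n\Cent(\mu))$~\cite{CMT}. Theorem~\ref{thm:main} comes from the following boosting theorem, whose only input is the spectral gap of one chain.

\begin{theorem}[boosting from the ferromagnet]\label{thm:ent}
In the setting of Theorem~\ref{thm:main}, there is a $C$ satisfying~\eqref{eq:C} such that $\Cent(\mu)\le C$ for every $J$-bounded spin system $\mu$ on $G$.
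\end{theorem}

The proof also gives a static criterion. Write $J'=(1+\delta)J$. Let $\Gamma$ and $\Gamma'$ be the matrices of correlations $\ang{\sigma_u\sigma_v}$ of the zero-field ferromagnets on $G$ with couplings $J$ and $J'$.

\begin{theorem}\label{thm:lp}
Let $\delta\in(0,1]$ and $p\ge1$, and let $\chi_p=\max_v\sum_u\Gamma'(u,v)^p$. Every $J$-bounded spin system on $G$ satisfies
\[
\log\tmix(1/4)\le\chi_p\,(1+D)\,(\delta^{-1}\log4n)^{O(p)}.
\]
\end{theorem}

Spectral independence in $\infty$-norm corresponds to $p=1$, and then correlations must decay faster than balls grow. For bounded $\Delta$ and $D$, Theorem~\ref{thm:lp} gives quasi-polynomial mixing as soon as $\Gamma'$ decays exponentially at \emph{any} positive rate.

An example is the Cayley graph of $\mathbb Z^2*\mathbb Z_2$, a tree of square lattices joined by bridges. Correlations factor over the bridges. So the theorem applies to all its finite subgraphs at any constant coupling below $\beta_c(\mathbb Z^2)$. These subgraphs include large grids, and $\|\Gamma\|$ is unbounded over them when the coupling is close to $\beta_c(\mathbb Z^2)$.

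\subsection{Open problems}
We do not know whether Theorem~\ref{thm:main} has an analogue with $\delta=0$, which would compare critical systems with each other. We also do not know whether $C$ can be taken polynomial in $T$ for fixed $\delta$ and $D$, or independent of $\Delta$. Hard constraints and interactions of three or more spins are not covered.

\section{Proof outline}

For $U\subseteq V$, let $\tau(U)$ be the supremum of $\trel(\mu)$ over the $J$-bounded systems $\mu$ on $G[U]$. Let $\phi_{U,K}$ be the FK--Ising random-cluster measure on $G[U]$ with couplings $K$ and free boundary condition. A \emph{weight} on $U$ is a function $b:U\to\mathbb R_{\ge0}$. We write $b(A)=\sum_{v\in A}b_v$ and $|b|=b(U)$. The following property links the ferromagnet to all other systems.

\begin{definition}[shattering]
A set $W\subseteq V$ is \emph{$(\eta,k)$-shatterable} if, for every $U\subseteq W$ and every nonzero weight $b$ on $U$ with $\max_vb_v\le\eta|b|$,
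\[
\phi_{U,J'}\big(b(C)\le\eta|b|\text{ for every cluster }C\big)\ge\e^{-k}.
\]
\end{definition}

A shatterable set may typically have a giant cluster. The definition only bounds the cost of breaking it up.

\subsection{Relaxation time bounds}
In the next two lemmas $\ell\ge1$ is an integer, and $W\subseteq V$ has at most $2^\ell$ vertices.

\begin{lemma}\label{lem:shatter}
For every $\eta\in(0,1)$, the set $W$ is $(\eta,k)$-shatterable with $k=O(\eta^{-2}(\ell+D+\log(\Delta T)))$.
\end{lemma}

\begin{lemma}\label{lem:relax}
Let $\eta=\delta^2/(400\ell)$. If $W$ is $(\eta,k)$-shatterable, then
\[
\log\tau(W)=O\big(\ell^4\eta^{-3}(k+D+\log(1/\eta))\big).
\]
\end{lemma}

Lemma~\ref{lem:shatter} is proved in Section~\ref{sec:shatter}. The idea is that the spin of an unbreakable giant cluster would be a slowly varying function for the ferromagnet on $G$.

Lemma~\ref{lem:relax} is the main step. We couple two copies of a sequence of block updates and follow the quantity $\E\,\e^{-2b(\cD)}$ backwards in time, where $\cD$ is the set of disagreements. Updating a block $S$ replaces $b$ by a weight $b^S$ that depends only on the ferromagnet (Section~\ref{sec:block}). At low temperature the mass $|b|$ need not contract to zero. It suffices, however, to bring it down to some level $M$, since the copies then agree with probability $\e^{-O(M)}$. In Section~\ref{sec:relax} we use shattering to find, whenever $|b|>M$, a block that reduces $|b|$ and has fewer large FK clusters than the current set. This gives a recursion of polylogarithmic depth.

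\subsection{From small blocks to entropy}
The last two lemmas remove the dependence on $n$ and pass from variance to entropy. They are proved in Section~\ref{sec:ent}. For vectors and matrices, $\|\cdot\|$ is the Euclidean norm and its operator norm.

\begin{lemma}\label{lem:global}
Let $S_v\ni v$, $v\in V$, be sets such that each vertex lies in at most $N_0$ of them, and
\begin{equation}\label{eq:tail}
\big\|\big(\Gamma(u,v)\one[u\notin S_v]\big)_{v,u}\big\|\le\tfrac12 .
\end{equation}
Then every $J$-bounded system has $\Cent(\mu)\le2+64\,\e^{16D}\|\Gamma\|^2N_0\max_v\tau(S_v)$.
\end{lemma}

\begin{lemma}\label{lem:blocks}
There are such sets with $|S_v|\le N_0$ and $\log N_0=O(\delta^{-2}\log^2(4\Delta T))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
Testing the definition of $T$ on linear functions gives $\|\Gamma\|\le\|\Gamma'\|\le T$. If $n\le\Delta T$, take $S_v=V$ and $N_0=n$. Otherwise use Lemma~\ref{lem:blocks}. In both cases $\ell=\lceil\log_2 (2N_0)\rceil=O(\delta^{-2}\log^24N)$. Lemmas~\ref{lem:shatter} and~\ref{lem:relax} give
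\[
\log\tau(S_v)=O\big(\ell^9\delta^{-10}(\ell+D+\log(\Delta T))\big).
\]
Since $\Delta\le N$, the theorem follows from Lemma~\ref{lem:global}.
\end{proof}

\section{Definitions and Preliminaries}

We set $J_{uv}=0$ on non-edges, and write $J(v,A)=\sum_{u\in A}J_{uv}$. The edge set of $G[U]$ is $E(U)$.

\subsection{Spin systems}
A $J$-bounded system conditioned on its spins outside $S$ is a $J$-bounded system on $G[S]$. Hence, with $\Var_S$ the corresponding conditional variance,
\begin{equation}\label{eq:block}
\mu[\Var_Sf]\le\tau(S)\sum_{v\in S}\mu[\Var_vf].
\end{equation}
We may always assume that
\begin{equation}\label{eq:gauge}
1\le A_e\le\e^{4J_e}.
\end{equation}
To arrange this, divide $A_e(a,c)$ by $A_e(a,c_0)$ for a fixed $c_0$, divide each column by its minimum, and absorb these factors into the fields.

\subsection{The random-cluster model}
For couplings $K\ge0$ and a set $\omega\subseteq E(U)$ of open edges,
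\[
\phi_{U,K}(\omega)\propto2^{\#\{\text{clusters of }\omega\}}\prod_{e\in\omega}(\e^{2K_e}-1).
\]
The cluster of $v$ is denoted by $C_v$. We use the following standard facts~\cite{Gri}.
\begin{itemize}
\item The measure is positively associated (FKG). It increases stochastically with $K$, with $U$, and when vertices are wired together.
\item Given all other edges, $e$ is open with probability $1-\e^{-2K_e}$ if its ends are otherwise connected, and $\tanh K_e$ if not. Parallel edges can be merged by adding their couplings.
\item Given the union $\cC$ of the clusters that meet a fixed set, the configuration on $U\setminus\cC$ has law $\phi_{U\setminus\cC,K}$.
\item Independent uniform signs on the clusters give the zero-field ferromagnet $\sigma$. Given $\sigma$, monochromatic edges are open independently with probability $1-\e^{-2K_e}$ and the others are closed. In particular, the correlation $\Gamma_{U,K}(u,v)$ equals $\phi_{U,K}(u\leftrightarrow v)$.
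\end{itemize}

If $F$ is a decreasing function of the partition into clusters, then
\begin{equation}\label{eq:russo}
\frac{\partial}{\partial K_e}\phi_{U,K}[F]\le\phi_{U,K}[F(\omega\cup e)-F(\omega)].
\end{equation}
Indeed, add a parallel copy of $e=uv$ with infinitesimal coupling. The derivative is then seen to equal the right side plus the covariance of $F$ and $\one[u\leftrightarrow v]$. This covariance is nonpositive by FKG.

\subsection{Correlation inequalities}
Let $\ang{\cdot}_{S,h}$ be the expectation in the ferromagnet on $G[S]$ with couplings $J$ and fields $\e^{h_v\sigma_v}$. For $h\ge0$, join a ghost vertex to each $v\in S$ by an edge of coupling $h_v$. Let $\phi_S^h$ be the resulting random-cluster measure, and let $\cC_{\mathrm g}\subseteq S$ be the set of vertices connected to the ghost. Then $\ang{\sigma_v}_{S,h}=\phi^h_S(v\in\cC_{\mathrm g})$.

The magnetization is increasing in the fields, and it is concave along rays of nonnegative fields~\cite{GHS}. So for $v\in S'\subseteq S$ and $h\ge0$,
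\begin{equation}\label{eq:ghs}
\ang{\sigma_v}_{S,h}\le\sum_{u\in S'}\Gamma_{S',J}(v,u)\big(h_u+J(u,S\setminus S')\big).
\end{equation}
Integrating the Lebowitz inequality~\cite{Leb} gives, entrywise for $0\le\bar J\le J$,
\begin{equation}\label{eq:leb}
\Gamma\le\Gamma_{V,\bar J}+\Gamma\,(J-\bar J)\,\Gamma .
\end{equation}
The inequality of Ding, Song and Sun~\cite[Theorem~1.1]{DSS} states that for real $g$ and $b\ge0$,
\begin{equation}\label{eq:dss}
\ang{\sigma_v}_{S,g+b}-\ang{\sigma_v}_{S,g-b}\le2\ang{\sigma_v}_{S,b}.
\end{equation}

\section{Shattering from the Spectral Gap}\label{sec:shatter}

Here we prove Lemma~\ref{lem:shatter}. All couplings in this section are $J'$, and we omit them. Fix a weight $b$ on $W$ and a positive number $a\ge\max_vb_v$. A cluster $C$ is \emph{heavy} if $b(C)>a$, and \emph{medium} if $a/2<b(C)\le a$. Let $\cH$ be the event that a heavy cluster exists, and $\cM$ the event that a medium cluster exists.

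\subsection{A unique heavy cluster gives a slow function}

\begin{lemma}\label{lem:unique}
There is a $Q\ge2$ with $\log Q=O(\ell+D+\log(\Delta T))$ such that, for every $S\subseteq W$,
\[
\phi_S(\text{the number of heavy clusters is not }1)\ge2/Q.
\]
\end{lemma}

\begin{proof}
Call a configuration on $E(S)=\{e_1,\dots,e_r\}$ \emph{good} if it has exactly one heavy cluster. Let $\eps$ be the $\phi_S$-probability that it is not good. Let $(\sigma,\omega)$ be the coupled spins and edges on all of $G$, and write $\phi=\phi_V$.

\emph{Step 1: a sample of $\phi_S$ inside $\omega$.}
For $z\in[0,1]^r$, build $\Phi(z)\subseteq E(S)$ edge by edge. The edge $e_j$ is opened if $z_j$ is at most its conditional $\phi_S$-probability of being open, given the earlier decisions. The map $\Phi$ is decreasing, and it sends Lebesgue measure to $\phi_S$.

Let $\omega_{\le j}$ be the restriction of $\omega$ to $E\setminus\{e_{j+1},\dots,e_r\}$, and let $p_j=\phi(e_j\in\omega\mid\omega_{\le j-1})$. Put $I_j(\omega)=[0,p_j]$ if $e_j\in\omega$, and $I_j(\omega)=(p_j,1]$ otherwise. This interval has length $\phi(\omega_{\le j})/\phi(\omega_{\le j-1})$. Let $I(\omega)=\prod_jI_j(\omega)$. By monotonicity and induction on $j$, we have $\Phi(z)\subseteq\omega$ for $z\in I(\omega)$.

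For such $z$, let $\mathrm{sp}(z)$ be the common $\sigma$-spin of the heavy cluster of $\Phi(z)$ if $\Phi(z)$ is good, and $0$ otherwise. Let $H(\sigma,\omega)$ be the average of $\mathrm{sp}$ over $I(\omega)$.

\emph{Step 2: closing a few edges.}
Let $F$ be a set of edges at one vertex, and let $\omega'=\omega\setminus F$. Take independent uniform points $z\in I(\omega)$ and $z'\in I(\omega')$. For $0\le j\le r$ form the hybrid $z^j=(z'_1,\dots,z'_j,z_{j+1},\dots,z_r)$. The same induction shows that $\Phi(z^j)$ is contained in $\omega'$ on the first $j$ edges, and in $\omega$ on all edges.

The density of $(\omega'_{\le0},z^j)$ at a point $(\zeta,y)$, relative to the product of the law of $\omega_{\le0}$ and Lebesgue measure, is
\[
\sum_\omega\frac{\phi(\omega_{\le j})}{\phi(\omega'_{\le j})},
\]
where the sum is over the $\omega$ that can produce $(\zeta,y)$. The point $(\zeta,y)$ determines $\omega'_{\le j}$. Together with $A=\omega_{\le j}\cap F$ it determines $\omega$. The corresponding term is at most $\prod_{e\in A}(\e^{2J'_e}-1)$. Summing over $A\subseteq F$ bounds the density by $\e^{4D}$.

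Consecutive hybrids differ in one coordinate, so their images under $\Phi$ are nested. If all the images are good, consecutive heavy clusters are nested too, and hence $\mathrm{sp}(z)=\mathrm{sp}(z')\ne0$. With $F=\emptyset$ this gives
\begin{equation}\label{eq:H2}
\E H^2\ge1-2(r+1)\e^{4D}\eps .
\end{equation}

If $F$ meets $E(S)$, put $q_F=1$. Otherwise, let $q_F$ be the probability that adding $F$ to $\omega_{\le0}$ changes the partition that $\omega_{\le0}$ induces on $S$. In the second case $I(\omega)=I(\omega')$ unless adding $F$ to $\omega'_{\le0}$ changes its partition of $S$. So in both cases the density bound gives
\begin{equation}\label{eq:HF}
\E\big(H(\sigma,\omega)-H(\sigma,\omega\setminus F)\big)^2\le4(r+1)\e^{4D}\eps\,q_F .
\end{equation}

\emph{Step 3: summing the $q_F$.}
Let $g_u$ be the probability that $u$ is connected to $S$ when $S$ is wired, so that $g_u=1$ on $S$. By~\eqref{eq:ghs} for the couplings $J'$, we have $g\le\Gamma'J'(\cdot,S)$ outside $S$. Thus $\|g\|^2\le|S|+(2DT|S|)^2$.

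If adding $F$ changes the partition, then two endpoints $u,w$ of $F$ lie in distinct clusters of $\omega_{\le0}$ that both meet $S$. Condition on the cluster of $u$ in $\omega_{\le0}$. The edges of $\omega_{\le0}$ not touching it interact with all other edges only through $S$, so they are dominated by the measure with $S$ wired. The event for $u,w$ therefore has probability at most $g_ug_w$. Hence $q_F\le\sum_{\{u,w\}}g_ug_w$, summed over pairs of endpoints of $F$. This also holds when $F$ meets $E(S)$. Writing $E_v$ for the set of edges at $v$, we get
\[
\sum_{e}q_{\{e\}}+\sum_vq_{E_v}\le2\Delta^2\|g\|^2 .
\]

\emph{Step 4: the test function.}
Let $f(\sigma)=\E[H\mid\sigma]$. It is odd, so it has mean zero. The edges are independent given $\sigma$, and the Efron--Stein inequality gives
\[
\E H^2\le\E f^2+\sum_e\E\big(H(\sigma,\omega)-H(\sigma,\omega\setminus e)\big)^2.
\]
An isolated vertex is never heavy. So $\E[H(\sigma,\omega\setminus E_v)\mid\sigma]$ does not depend on $\sigma_v$, and
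\[
\E f^2\le T\sum_v\E[\Var_vf]\le T\sum_v\E\big(H(\sigma,\omega)-H(\sigma,\omega\setminus E_v)\big)^2.
\]
With~\eqref{eq:H2} and~\eqref{eq:HF}, this yields $1\le(r+1)\e^{4D}(2+8T\Delta^2\|g\|^2)\,\eps$.
\end{proof}

\subsection{Breaking all heavy clusters}
The next lemma is the canonical path argument of Jerrum and Sinclair~\cite{JS}, transferred to the random-cluster model as by Guo and Jerrum~\cite{GuoJ}.

\begin{lemma}\label{lem:path}
For $U\subseteq W$, we have $\phi_U(\cH)\,\phi_U(\cH^c)\le|U|^4\phi_U(\cM)$.
\end{lemma}

\begin{proof}
For $\gamma\subseteq E(U)$ let $w(\gamma)=\prod_{e\in\gamma}\tanh J'_e$, and let $\partial\gamma$ be its set of odd-degree vertices. Put $Z_A=\sum_{\partial\gamma=A}w(\gamma)$. Let $\zeta$ contain each edge independently with probability $\tanh J'_e$. If $\gamma$ is an independent even subgraph with law $w/Z_\emptyset$, then $\gamma\cup\zeta\sim\phi_U$~\cite{GJ}. For $\gamma\subseteq\omega$, the quantity $w(\gamma)\Pr[\gamma\cup\zeta=\omega]$ depends only on $\omega$. The subgraphs of $\omega$ with $\partial\gamma=A$ form a coset of its even subgraphs, if there are any. Therefore
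\begin{equation}\label{eq:coset}
\sum_{\partial\gamma=A}w(\gamma)\Pr[\gamma\cup\zeta=\omega]\le Z_\emptyset\,\phi_U(\omega),
\qquad\text{and so}\qquad Z_A\le Z_\emptyset .
\end{equation}

Take two independent samples $(\gamma^1,\zeta^1)$ and $(\gamma^2,\zeta^2)$. First change $\zeta^1$ into $\zeta^2$ edge by edge, in a fixed order. Each intermediate union has law $\phi_U$. Then change $\gamma^1$ into $\gamma^2$ edge by edge along closed trails, chosen as a function of $\gamma^1\oplus\gamma^2$. The subgraph $\gamma_t$ reached after at most $t$ such steps has $|\partial\gamma_t|\le2$. Its complement $\bar\gamma_t=\gamma_t\oplus\gamma^1\oplus\gamma^2$ has the same odd vertices. The pair $(\gamma_t,\bar\gamma_t)$ determines $(\gamma^1,\gamma^2)$ and has the same product of weights. So
\[
\Pr[\gamma_t=\gamma]\le w(\gamma)Z_{\partial\gamma}/Z_\emptyset^2\le w(\gamma)/Z_\emptyset .
\]
By~\eqref{eq:coset}, the law of $\gamma_t\cup\zeta^2$ is at most $|U|^2\phi_U$.

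The whole path has at most $|U|^2$ configurations. If it starts in $\cH$ and ends in $\cH^c$, then its first configuration in $\cH^c$ lies in $\cM$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shatter}]
Let $Q_1=2^{4\ell}Q$. We claim that for all $U\subseteq W$ and integers $j\ge1$,
\begin{equation}\label{eq:medium}
b(U)\le ja\quad\Longrightarrow\quad\phi_U(\cH)\le Q_1^j\,\phi_U(\cM).
\end{equation}
For $j=1$ the event $\cH$ is empty. If $\phi_U(\cH^c)\ge1/Q$, the claim follows from Lemma~\ref{lem:path}. Otherwise Lemma~\ref{lem:unique} gives two heavy clusters with probability at least $1/Q$. By induction on $j$,
\[
\frac1Q\le\sum_{v\in U}\phi_U\big[\one[C_v\text{ is heavy}]\,\phi_{U\setminus C_v}(\cH)\big]\le2^\ell Q_1^{j-1}\phi_U(\cM),
\]
which proves~\eqref{eq:medium}.

Now take a weight as in the definition of shattering, extended by zero to $W$. Let $a=\eta|b|$, $j=\lceil1/\eta\rceil$ and $q=2^{-\ell-1}Q_1^{-j}$. For every $U$, either $\phi_U(\cH^c)\ge1/2$, or by~\eqref{eq:medium} some $v$ has $\phi_U(C_v\text{ is medium})\ge q$. In the second case
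\[
\phi_U(\cH^c)\ge q\min\{\phi_{U\setminus C}(\cH^c):C\subseteq U,\ b(C)>a/2\}.
\]
This can be repeated at most $2j$ times. Hence $\phi_U(\cH^c)\ge q^{2j}/2$.
\end{proof}

\section{Disagreements under Block Updates}\label{sec:block}

\subsection{Coupling two fields}
We need a coupling version of~\eqref{eq:dss} for general spins, in the spirit of disagreement percolation~\cite{BM}. Its proof follows the double induction and the mixture decomposition of~\cite{DSS}.

\begin{lemma}\label{lem:couple}
Let $\mu,\mu'$ be $J$-bounded systems on $G[S]$ with the same spins and interactions, and with fields $\lambda,\lambda'$. Suppose that $\max\log(\lambda_v/\lambda'_v)-\min\log(\lambda_v/\lambda'_v)\le4h_v$ for all $v$. Then they have a coupling whose set of disagreements is stochastically dominated by $\cC_{\mathrm g}$ under $\phi^h_S$.
\end{lemma}

\begin{proof}
We use induction on $|S|$, and for fixed $S$ on the size of the support of $h$. If $h=0$, then $\mu=\mu'$. Otherwise choose $v$ with $h_v>0$. Let $h^0$ be $h$ with $h_v$ set to zero. On $S\setminus v$ let $h^1_u=h_u+J_{uv}$.

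Write the marginals at $v$ as $\mu_v=\lambda_vm$ and $\mu'_v=\lambda'_vm'$. For $c>0$ let $\kappa=\min(\lambda_v,c\lambda'_v)$. As $c$ goes from $0$ to $\infty$, the sum $\sum\kappa m$ goes from $0$ to $1$, and $\sum\kappa m'/c$ goes from $1$ to $0$. Choose $c$ so that they have a common value $s$. After rescaling $\lambda'_v$ we may take $c=1$.

Let $\nu,\nu'$ be obtained from $\mu,\mu'$ by putting the field $\kappa$ at $v$. Then $\mu-s\nu$ is a nonnegative combination, of total mass $1-s$, of the measures $\mu(\cdot\mid x_v=a)$. The same holds for $\mu'-s\nu'$ and $\mu'$. With probability $s$, couple $\nu$ and $\nu'$ by induction, using $h^0$. Otherwise draw the two spins at $v$ from the remainders, and couple the rest by induction, using $h^1$.

The two dominating laws are those of $\cC_{\mathrm g}$ given that the ghost edge at $v$ is closed, respectively open. The second dominates the first. So it suffices to show that $(1-s)/s$ is at most the odds that this edge is open, which are
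\[
(\e^{2h_v}-1)\,\frac{1+\phi^{h^0}_S(v\in\cC_{\mathrm g})}2 .
\]
Assume $s<1$, and let $\alpha=\max\lambda_v/\lambda'_v$ and $\alpha'=\max\lambda'_v/\lambda_v$. Both exceed $1$, and $\alpha\alpha'\le\e^{4h_v}$. Since $1-s=\sum(\lambda_v-\lambda'_v)^+m=\sum(\lambda'_v-\lambda_v)^+m'$, we have
\[
\frac{1-s}s\le(\alpha-1)\,\nu_v(\lambda_v>\lambda'_v),\qquad
\frac{1-s}s\le(\alpha'-1)\,\nu'_v(\lambda'_v>\lambda_v).
\]
Here $(\alpha-1)(\alpha'-1)\le(\sqrt{\alpha\alpha'}-1)^2$. The two events are disjoint, so their probabilities add up to at most $1+\dTV(\nu_v,\nu'_v)$. By induction this is at most $1+\phi_S^{h^0}(v\in\cC_{\mathrm g})$. Taking the geometric mean of the two bounds gives the claim.
\end{proof}

\subsection{Moving weights out of a block}
Fix $U\subseteq V$. For a weight $b$ on $U$ and a block $S\subseteq U$, define
\[
b^S_u=b_u+\sum_{v\in S}J_{uv}\ang{\sigma_v}_{S,b}\quad(u\in U\setminus S),\qquad b^S_u=0\quad(u\in S).
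\]
This resembles the linear estimate of Dobrushin and Shlosman~\cite{DS}. The difference is that it saturates, since $\ang{\sigma_v}_{S,b}\le1$ however large $b$ is.

\begin{lemma}\label{lem:step}
Consider two configurations of a $J$-bounded system on $G[U]$ that disagree on $\cD$. Their heat-bath updates on $S$ can be coupled so that the new set of disagreements satisfies $\E\,\e^{-2b(\cD')}\ge\e^{-2b^S(\cD)}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:couple} with $h_v=J(v,\cD\setminus S)$. It remains to prove that
\begin{equation}\label{eq:laplace}
\phi^h_S[\e^{-2b(\cC_{\mathrm g})}]\ge\exp\Big(-2\sum_{v\in S}h_v\ang{\sigma_v}_{S,b}\Big).
\end{equation}
Let $Z(g)=Z(-g)$ be the partition function of the ferromagnet on $G[S]$ in the field $g$. Let $Y=\e^{b(\cC_{\mathrm g})}\prod_C\cosh b(C)$, where the product is over the clusters not containing the ghost. This function is increasing. By FKG,
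\[
\phi^h_S[\e^{-2b(\cC_{\mathrm g})}]\ge\frac{\phi^h_S[\e^{-2b(\cC_{\mathrm g})}Y]}{\phi^h_S[Y]}=\frac{Z(h-b)}{Z(h+b)}.
\]
Finally,
\[
\log\frac{Z(h+b)}{Z(h-b)}=\int_0^1\sum_{v\in S}h_v\big(\ang{\sigma_v}_{S,th+b}-\ang{\sigma_v}_{S,th-b}\big)\,dt,
\]
and~\eqref{eq:laplace} follows from~\eqref{eq:dss}.
\end{proof}

\begin{lemma}\label{lem:doeblin}
Let $U\neq\emptyset$, $M\ge0$ and $S_1,\dots,S_m\subseteq U$. Define weights on $U$ by $b_0\equiv M+1$ and $b_j=(b_{j-1})^{S_j}$. If $|b_m|\le M$, then $\tau(U)\le16m^2\e^{4M}\max_j\tau(S_j)$.
\end{lemma}

\begin{proof}
Fix a $J$-bounded system $\mu$ on $G[U]$. Let $P_S$ be the heat-bath update of $S$, and let $P=P_{S_m}\cdots P_{S_1}$, which updates $S_1$ last. By Lemma~\ref{lem:step}, one step of $P$ from any two states can be coupled so that the final disagreements satisfy
\[
\E\,\e^{-2(M+1)|\cD|}\ge\e^{-2|b_m|}\ge\e^{-2M}.
\]
So $\cD=\emptyset$ with probability at least $\e^{-2M}-\e^{-2M-2}\ge\theta:=\e^{-2M}/2$. Thus $P$ contracts total variation distances by a factor $1-\theta$, and so does $P^*P$. Hence $\|Pf\|^2\le(1-\theta)\|f\|^2$ in $L^2(\mu)$ for $f$ of mean zero. Since each $P_S$ is an orthogonal projection,
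\[
\frac\theta2\|f\|\le\|f-Pf\|\le\sum_{j=1}^m\|f-P_{S_j}f\|=\sum_{j=1}^m\mu[\Var_{S_j}f]^{1/2}.
\]
Now apply~\eqref{eq:block}.
\end{proof}

\section{Relaxation Time from Shattering}\label{sec:relax}

This section proves Lemma~\ref{lem:relax}.

\subsection{Two uses of the larger couplings}
The following lemmas adapt the differential inequality of Duminil-Copin and Tassion~\cite{DT}.

\begin{lemma}\label{lem:free}
For every weight $b$ on $S$ and every $v\in S$,
\[
\ang{\sigma_v}_{S,b}\le\frac4\delta\,\phi_{S,(1+\delta/2)J}[1-\e^{-b(C_v)}].
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$ sample $\phi_{S,(1+t\delta/2)J}$, and keep each cluster $C$ independently with probability $\e^{-tb(C)}$. Let $S'$ be the union of the kept clusters and $Z(t)=\Pr[v\in S']$. By~\eqref{eq:russo},
\[
-Z'(t)\ge\E\Big[\one[v\in S']\sum_{u\in C_v}\Big(b_u+\frac\delta2J(u,S\setminus S')\Big)\Big].
\]
The probability $\e^{-tb(S')}$ of keeping all clusters in $S'$ does not depend on the edges inside $S'$. So, given $S'$, these edges have the free law on $G[S']$. Now~\eqref{eq:ghs} gives $-Z'(t)\ge\frac\delta2\ang{\sigma_v}_{S,b}Z(t)$. Integrate from $Z(0)=1$, and use $1-\e^{-x}\ge x/2$ on $[0,1]$.
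\end{proof}

\begin{lemma}\label{lem:cut}
Let $K,K'\ge0$ be couplings on $G[U]$, let $b$ be a weight on $U$, and let $R\subseteq U$. Let $\cC$ be the union of the clusters that meet $R$. If $\phi_{U,K+K'}[\e^{-b(\cC)}]\ge\e^{-\Theta}$, then some $S\subseteq U\setminus R$ satisfies
\[
b(U\setminus S)+\sum_{v\in S}K'(v,U\setminus S)\,\phi_{S,K}[1-\e^{-b(C_v)}]\le2\Theta .
\]
\end{lemma}

\begin{proof}
Denote the sum over $v$ by $\varphi(S)$. Let $Z(t)=\phi_{U,K+tK'}[\e^{-b(\cC)}]$, and let $\E_t$ be the expectation after tilting this measure by $\e^{-b(\cC)}$. Apply~\eqref{eq:russo} and condition on $\cC$. This gives $-Z'(t)/Z(t)\ge\E_t\,\varphi(U\setminus\cC)$. So some $t\in[0,1]$ has $\E_t\,\varphi(U\setminus\cC)\le\Theta$. By Jensen's inequality, also
\[
\E_t\,b(\cC)\le\log\E_t\,\e^{b(\cC)}=-\log Z(t)\le\Theta .
\]
Hence some value of $U\setminus\cC$ has the required property.
\end{proof}

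\subsection{Levels}
Let $W$ and $\eta$ be as in Lemma~\ref{lem:relax}. Put $\delta'=\delta/(2\ell)$, so that $\eta=\delta\delta'/200$. For $0\le i\le\ell$ let $\beta_i=1+\delta-i\delta'$ and $L_i=2^{\ell-i}$. Note that $\beta_i\ge1+\delta/2$. Also put
\[
s=\lceil8(\ell+1)/\eta\rceil,\qquad k'=k+\log(16/\eta),\qquad M=(\ell sk'+2D)/\eta .
\]

For $i<\ell$, replace each edge $e$ of $G[U]$ by a \emph{main} edge of coupling $\beta_{i+1}J_e$ and an \emph{extra} edge of coupling $\delta'J_e$. Let $\psi_{U,i}$ be the random-cluster measure of this multigraph. Its clusters have the same law as under $\phi_{U,\beta_iJ}$. Its main edges stochastically dominate $\phi_{U,\beta_{i+1}J}$. A \emph{main cluster} is a component of the open main edges. It is \emph{large} if it has more than $L_i/2$ vertices.

Let $\cA_{i,j}$ be the decreasing event that
\begin{itemize}
\item every cluster has at most $L_i$ vertices, and
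\item at most $2^\ell(1-\eta/8)^j$ vertices lie in large main clusters.
\end{itemize}

\begin{definition}[levels]
Let $t=is+j$ with $0\le i<\ell$ and $0\le j<s$. A set $U\subseteq W$ has \emph{level $t$} if $\psi_{U,i}(\cA_{i,j})\ge\e^{-tk'}$. It has \emph{level $\ell s$} if $\sum_{e\in E(U)}J_e\le\ell sk'$.
\end{definition}

The set $W$ has level $0$. By monotonicity, each level passes to subsets. Moreover, for $t=is+j$ as above,
\begin{equation}\label{eq:next}
\psi_{U,i}(\cA_{i,j+1})\ge\e^{-(t+1)k'}\quad\Longrightarrow\quad U\text{ has level }t+1 .
\end{equation}
For $j+1<s$ this is the definition. On $\cA_{i,s}$ there are no large main clusters. So if $j+1=s$, then under $\phi_{U,\beta_{i+1}J}$ all clusters have at most $L_{i+1}$ vertices with probability at least $\e^{-(t+1)k'}$. This proves~\eqref{eq:next} when $i+1<\ell$. When $i+1=\ell$, the event says that all edges are closed. Its probability is at most $\prod_e(1-\tanh J_e)\le\exp(-\sum_eJ_e)$, and~\eqref{eq:next} follows again.

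\begin{lemma}\label{lem:key}
Let $U$ have level $t<\ell s$, and let $b$ be a weight on $U$ with $|b|>M$. Then there is an $S\subseteq U$, either a single vertex or a set of level $t+1$, such that $|b^S|\le(1-\eta/2)|b|$.
\end{lemma}

\begin{proof}
If $b_v>\eta|b|$ for some $v$, take $S=\{v\}$. Then $|b^S|\le|b|-\eta|b|+D$, and $D\le\eta|b|/2$. So assume $\max_vb_v\le\eta|b|$, and write $t=is+j$. By shattering and FKG, with $\psi_{U,i}$-probability at least $\e^{-tk'-k}$ the event $\cA_{i,j}$ holds and every cluster has weight at most $\eta|b|$.

\emph{Step 1: removing large clusters of small weight.}
Let $B$ contain each vertex of $U$ independently with probability $\eta/L_i$, independently of the edges. Let $R$ be the union of the main clusters that meet $B$. Let $\cC$ be the union of the clusters that meet $B$, or equivalently $R$.

Fix an edge configuration in the above event. Let $m$ be its number of vertices in large main clusters, and let $X$ be the number of these that lie in $R$. Averaging over $B$,
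\[
\E X\ge(1-\e^{-\eta/2})m\ge\eta m/4,\qquad\E\,b(\cC)\le\eta|b| .
\]
Conditioning on $B$ meeting one given main cluster affects only the cluster containing it, whose weight is at most $\eta|b|$. Hence $\E[Xb(\cC)]\le2\eta|b|\,\E X$. It follows that
\[
\E\big[X\,\one[X\ge\E X/2,\ b(\cC)\le8\eta|b|]\big]\ge\big(1-\tfrac12-\tfrac14\big)\E X .
\]
Since $X\le m$, with probability at least $\eta/16$ we have both $X\ge\eta m/8$ and $b(\cC)\le8\eta|b|$. For $m=0$ this is Markov's inequality.

Now average over the edges as well. With probability at least $\e^{-(t+1)k'}$,
\begin{equation}\label{eq:event}
b(\cC)\le8\eta|b|,\quad\text{and the configuration on }U\setminus R\text{ lies in }\cA_{i,j+1}.
\end{equation}

\emph{Step 2: fixing $R$.}
Condition on $B$, on $R$ and on the main edges touching $R$. Given $B$, these edges determine $R$. So the other edges have a random-cluster law with some wiring inside $R$. This law dominates the free measure $\psi^R$ on the multigraph from which the main edges touching $R$ have been deleted. For fixed $R$, the event~\eqref{eq:event} is decreasing in the other edges. Hence there is a deterministic $R$ for which~\eqref{eq:event} has $\psi^R$-probability at least $\e^{-(t+1)k'}$.

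The restriction of $\psi^R$ to $U\setminus R$ dominates $\psi_{U\setminus R,i}$. By~\eqref{eq:next}, every subset of $U\setminus R$ has level $t+1$.

\emph{Step 3: choosing the block.}
Since $(t+1)k'\le\eta|b|$, we also have $\psi^R[\e^{-b(\cC)}]\ge\e^{-9\eta|b|}$. Apply Lemma~\ref{lem:cut} with $K'=\delta'J$, and with $K=\beta_{i+1}J$ on $E(U\setminus R)$ and $K=0$ elsewhere. For the resulting $S\subseteq U\setminus R$, Lemma~\ref{lem:free} gives
\[
|b^S|=b(U\setminus S)+\sum_{v\in S}J(v,U\setminus S)\ang{\sigma_v}_{S,b}\le\frac4{\delta\delta'}\cdot18\eta|b|\le\frac{|b|}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
Let $\tau_t$ be the maximum of $\tau(U)$ over sets of level $t$. On a set of level $\ell s$, by~\eqref{eq:gauge}, the density of $\mu$ relative to a product measure varies by a factor of at most $\e^{4\ell sk'}$. Product measures have relaxation time $1$. The standard bounded perturbation argument gives $\tau_{\ell s}\le\e^{4\ell sk'}$.

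Let $U\neq\emptyset$ have level $t<\ell s$. The weight $b_0\equiv M+1$ has mass at most $2^{\ell+1}M$. At most $s$ applications of Lemma~\ref{lem:key} reduce the mass to $M$ or less. A single vertex has $\tau=1$, so Lemma~\ref{lem:doeblin} gives $\tau_t\le16s^2\e^{4M}\tau_{t+1}$. Therefore
\[
\log\tau(W)\le\log\tau_0=O(\ell sM)=O\big(\ell^4\eta^{-3}(k'+D)\big).\qedhere
\]
\end{proof}

\section{Implication to Tensorization of Entropy}\label{sec:ent}

\subsection{Proof of Lemma~\ref{lem:global}}
We reveal spins one at a time, as in the methods of Lu and Yau~\cite{LY} and of Marton~\cite{Mar}.

Let $p,p'$ be the marginals of $\mu$ at $v$ under two pinnings of the same set that differ only at $u$. Lemma~\ref{lem:couple} with $h=J_{u\cdot}$ gives the first of the bounds
\begin{equation}\label{eq:infl}
\dTV(p,p')\le\Gamma(u,v),\qquad|p'(c)-p(c)|\le4\e^{4D}\Gamma(u,v)\,p(c)\quad(c\in\Sigma_v).
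\end{equation}
For the second, assume $|\Sigma_v|\ge2$ and let $\rho$ be the ratio of the odds of $c$ under $p'$ and $p$. Under any two pinnings not involving $v$, the odds of $c$, and hence its probabilities, differ by a factor of at most $\e^{4D}$. Changing $\lambda_v(c)$ preserves $\rho$ and the first bound. Making $p(c)=1/2$ in this way gives $|\rho-1|\le2(1+\rho)\Gamma(u,v)$. The original ratio $p'(c)/p(c)$ lies between $1$ and $\rho$, which proves~\eqref{eq:infl}.

By continuity, assume $f>0$ and $\mu[f]=1$, and let $\nu=f\mu$. For $v\notin\Lambda$, let $\mu_v^\Lambda$ and $\nu_v^\Lambda$ be the marginals at $v$ given $x_\Lambda$, viewed as random objects under $x\sim\nu$. Put
\[
d_v^\Lambda=\dTV(\nu_v^\Lambda,\mu_v^\Lambda),\qquad a_v=\max_{\Lambda\not\ni v}\|d_v^\Lambda\|_{L^2(\nu)},\qquad w_v^2=\mu[\Var_{S_v}\sqrt f].
\]
Let $\Lambda\subseteq\Lambda'\not\ni v$, and reveal $\Lambda'\setminus\Lambda$ in some order. Let $\Lambda_u$ consist of $\Lambda$ and the vertices revealed before $u$. For $A\subseteq\Sigma_v$, telescoping gives
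\begin{equation}\label{eq:tele}
\big|\E_\nu[\mu_v^{\Lambda'}(A)\mid x_\Lambda]-\mu_v^\Lambda(A)\big|
\le\sum_{u\in\Lambda'\setminus\Lambda}\E_\nu\big[d_u^{\Lambda_u}\operatorname{osc}_{u}\mu_v^{\Lambda_u\cup u}(A)\bigm|x_\Lambda\big],
\end{equation}
where $\operatorname{osc}_u$ is the oscillation in $x_u$.

First take $\Lambda'=\Lambda\cup(V\setminus S_v)$. By~\eqref{eq:infl} and~\eqref{eq:tele},
\[
d_v^\Lambda\le\E_\nu[d_v^{\Lambda'}\mid x_\Lambda]+\sum_{u\in\Lambda'\setminus\Lambda}\Gamma(u,v)\,\E_\nu[d_u^{\Lambda_u}\mid x_\Lambda].
\]
The inequality $\dTV(p,q)^2\le1-(\sum\sqrt{pq})^2$ gives $\|d_v^{\Lambda'}\|_{L^2(\nu)}^2\le\mu[\Var_{S_v\setminus\Lambda}\sqrt f]\le w_v^2$. So $a_v\le w_v+\sum_{u\notin S_v}\Gamma(u,v)a_u$. By~\eqref{eq:tail}, $\|a\|\le2\|w\|$.

Next order $V$, let $\Lambda$ be the set of predecessors of $v$, and take $\Lambda'=V\setminus v$. Let $\tilde\mu_v=\E_\nu[\mu_v^{V\setminus v}\mid x_\Lambda]$. By the second bound in~\eqref{eq:infl} and by~\eqref{eq:tele},
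\[
\max_c\Big|\frac{\tilde\mu_v(c)}{\mu_v^\Lambda(c)}-1\Big|\le4\e^{8D}\sum_{u\in\Lambda'\setminus\Lambda}\Gamma(u,v)\,\E_\nu[d_u^{\Lambda_u}\mid x_\Lambda].
\]
Hence $\E_\nu\,\chi^2(\tilde\mu_v\Vert\mu_v^\Lambda)\le16\e^{16D}(\Gamma a)_v^2$. The variational formula for relative entropy, applied to $\log(\tilde\mu_v/\mu_v^\Lambda)$, gives
\[
\KL{\nu_v^\Lambda}{\mu_v^\Lambda}\le2\KL{\nu_v^\Lambda}{\tilde\mu_v}+\chi^2(\tilde\mu_v\Vert\mu_v^\Lambda).
\]
By joint convexity, $\E_\nu\KL{\nu_v^\Lambda}{\tilde\mu_v}\le\mu[\Ent_vf]$. Summing over $v$ with the chain rule,
\[
\Ent_\mu f\le2\sum_v\mu[\Ent_vf]+64\,\e^{16D}\|\Gamma\|^2\|w\|^2 .
\]
Finally, \eqref{eq:block} and the standard bound $\Var_u\sqrt f\le\Ent_uf$ give $\|w\|^2\le N_0\max_v\tau(S_v)\sum_u\mu[\Ent_uf]$. \qed

\subsection{Proof of Lemma~\ref{lem:blocks}}
Let $\gamma=1/(4\Delta T^2)$, $r=\lceil8\delta^{-1}\log4T\rceil$ and $\theta=\frac12(\delta\gamma/4)^r$. Define
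\[
S_v=\{u:\Gamma'(u,v)\ge\theta\}.
\]
Since $\|\Gamma'\|\le T$, we have $|S_v|\le N_0:=T^2/\theta^2$. By symmetry each vertex lies in at most $N_0$ of these sets, and $\log N_0$ has the stated size.

Let $\bar J$ be $J$ with all couplings smaller than $\gamma$ set to zero. The last term of~\eqref{eq:leb} has norm at most $T^2\Delta\gamma=1/4$. So~\eqref{eq:tail} follows if we show that
\begin{equation}\label{eq:steep}
\Gamma_{V,\bar J}(u,v)\le\Gamma'(u,v)/(4T)\qquad\text{for }u\notin S_v .
\end{equation}
We use the steepness argument of Grimmett and Piza~\cite{GP}. Work on the graph of edges with $\bar J_e>0$, and assume that it connects $u$ to $v$. Write $\phi_\beta=\phi_{V,\beta\bar J}$ and $\beta^*=1+\delta/2$. Let $Y(\omega)$ be the least number of edges whose addition to $\omega$ connects $u$ to $v$.

Split each coupling $(1+\delta)\bar J_e$ into $\beta^*\bar J_e$ and $\delta\bar J_e/2$. The edges of the first kind dominate $\phi_{\beta^*}$. Each edge of the second kind is open with conditional probability at least $\tanh(\delta\gamma/2)\ge\delta\gamma/4$. Thus $\theta>\Gamma'(u,v)\ge\phi_{\beta^*}(Y\le r)(\delta\gamma/4)^r$, and so $\phi_{\beta^*}[Y]\ge r/2$.

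For $1\le\beta\le\beta^*$,
\[
\frac{d}{d\beta}\log\phi_\beta(u\leftrightarrow v)=\sum_e\frac{2\bar J_e}{1-\e^{-2\beta\bar J_e}}\big(\phi_\beta(e\in\omega\mid u\leftrightarrow v)-\phi_\beta(e\in\omega)\big).
\]
Each coefficient is at least $1/\beta$, and each difference is nonnegative. The function $|\omega|+Y(\omega)$ is increasing and equals $|\omega|$ when $u\leftrightarrow v$. By FKG, the differences therefore add up to at least $\phi_\beta[Y]\ge r/2$. Integrating gives $\Gamma_{V,\bar J}(u,v)\le\e^{-\delta r/8}\Gamma'(u,v)$, which proves~\eqref{eq:steep}. \qed

\section{Application to Mixing Times}

We first show that every $J$-bounded system satisfies
\begin{equation}\label{eq:mix}
\tmix(\eps)=O\big(\Cent(\mu)\,n\log((1+D)n/\eps)\big).
\end{equation}
Assume~\eqref{eq:gauge}, and let $\pi=\prod_v\pi_v$ with $\pi_v\propto\lambda_v$. Then $\mu\ge\e^{-2Dn}\pi$. Every update of $v$ draws from a law that is at most $\e^{4D}\pi_v$.

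After $\lceil n\log(2n/\eps)\rceil$ steps, all vertices have been updated with probability at least $1-\eps/2$. Condition on this event and consider the last update of each vertex. The law of the chain is at most $\e^{4Dn}\pi$, so its relative entropy with respect to $\mu$ is at most $6Dn$. Each further step contracts relative entropy by a factor $1-1/(n\Cent(\mu))$~\cite{CMT,CLV}. Pinsker's inequality now gives~\eqref{eq:mix}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Theorem~\ref{thm:ent} with~\eqref{eq:mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $\ell=\lceil\log_2n\rceil$, $\eta=\delta^2/(400\ell)$ and $\gamma=(\eta^2/2)^p/\chi_p$. We check that $V$ is $(\eta,1+4D/\gamma)$-shatterable. Let $b$ be a weight on $U$ with $|b|=1$ and $\max_vb_v\le\eta$. The set $X=\{v:b_v>\gamma\}$ has at most $1/\gamma$ vertices. Under $\phi_{U,J'}$ they are all isolated with probability at least $\e^{-4D/\gamma}$. Given this, the other clusters have law $\phi_{U\setminus X,J'}$. By H\"older's inequality they satisfy
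\[
\E\sum_Cb(C)^2\le\max_v\sum_{u\in U\setminus X}b_u\Gamma'(u,v)\le(\gamma\chi_p)^{1/p}=\eta^2/2 .
\]
So with conditional probability at least $1/2$, no cluster has weight above $\eta$.

Lemma~\ref{lem:relax} now gives $\log\tau(V)\le\chi_p(1+D)(\delta^{-1}\log4n)^{O(p)}$. Apply Lemma~\ref{lem:global} with $S_v=V$ and $\|\Gamma\|\le n$, and then~\eqref{eq:mix}.
\end{proof}

\end{document}
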